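# Weakly Regularized Neural Min-Max Games: Sharp Width Thresholds via Time Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for hidden bilinear games rely on a regularizer of strength $\mu$, which one would like to be small. We ask how the network width $m$ must grow as $\mu\to0$. We answer this for alternating gradient descent–ascent with equal step sizes, played by two independent Gaussian two-layer networks.

When the players optimize network inputs, there is a zero–one law at $m\asymp\mu^{-1}$. Above this width, play converges linearly. Below it, the distance to equilibrium grows by an arbitrarily large factor, although the Jacobian spectra barely move. When the players train the weights, linear convergence without overshoot holds with high probability if and only if $m\gg\mu^{-1/4}$. If one player freezes its hidden layer, any positive power of $1/\mu$ suffices.

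The proofs use time reversal to cancel the effect of each network's own curvature. The remaining interaction between the two curvatures is a volume-preserving Lotka–Volterra system.

## 1 Introduction

In a hidden game, players choose parameters, smooth maps turn the parameters into strategies, and the strategies meet in a convex–concave game [1, 2]. Patel and Vlatakis-Gkaragkounis [3] studied the case where the maps are random two-layer networks. They considered both players who control the inputs and players who control the weights.

**Path length: the existing route.** Their argument bounds the length of the training trajectory. If this length is smaller than the radius of a ball on which the Jacobians stay well conditioned, a two-sided Polyak–Łojasiewicz (PŁ) inequality persists, and convergence follows from [4]. In this picture, width serves to prevent rank collapse.

**Weak regularization: long paths that go nowhere.** A bilinear game with regularization $\mu$ spirals around its equilibrium about $1/\mu$ times. Its path is long, but its displacement may be tiny, so path length could greatly overstate the width required. On the other hand, small nonlinear errors have $1/\mu$ turns in which to accumulate. This leads to our question:

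> *How wide must the networks be as the regularization vanishes, and what goes wrong when they are narrower?* (★)

### 1.1 Setting and Main Contribution

Fix $n\ge2$, an invertible $A\in\mathbb R^{n\times n}$, and $u^*,v^*\in\mathbb R^n$. We study

$$
\min_\theta\max_\phi\ \mathcal L=\tfrac\mu2|x|^2+x^\top Ay-\tfrac\mu2|y|^2,\qquad x=F(\theta)-u^*,\quad y=G(\phi)-v^*.
$$

This is the regularized hidden bilinear objective of [3]. It includes the latent game of their rock–paper–scissors experiment, written in coordinates on the plane of the simplex.

**Informal Theorem** (Theorems 3.3–3.5). *For alternating gradient descent–ascent (AltGDA) with equal small steps, the width needed for linear convergence without overshoot is as follows.*

| Players optimize | Path-length argument needs | Width needed | Below that width |
|---|---|---|---|
| Inputs | $\mu^{-2}$ | $\mu^{-1}$ | Any overshoot, with probability tending to 1 |
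| All weights | $\mu^{-1}$ | $\mu^{-1/4}$ | Any overshoot, with probability bounded below |
| All weights but one hidden layer | $\mu^{-1}$ | At most any power of $1/\mu$ | — |

The second column is what path length gives even for the linearized trajectory. That trajectory has parameter length of order $1/\mu$ for inputs and $1/(\mu\sqrt m)$ for weights. The ball of [3] has radius of order $\sqrt m$ in both cases.

To our knowledge, these are the first matching upper and lower bounds on width in terms of regularization for neural games. The lower bounds involve no rank collapse: the tangent kernels change by $o(1)$ while play spirals outward.

### 1.2 Challenges and Our Approach: Averaging over the Cycles

Each model has a small parameter $h$, the speed at which its kernel changes. It equals $m^{-1/2}$ for inputs and $m^{-2}$ for weights. Comparing this speed with the damping suggests a threshold $\mu\asymp h$. The true threshold is $\mu\asymp h^2$.

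- **Time reversal.** Negating one player's latent strategy reverses the linearized motion. As a result, effects of a single network's curvature average to zero.
- **Interaction of curvatures.** The first surviving effect is bilinear in the two curvatures. It drives the energies of the normal modes by a Lotka–Volterra system.
- **Volume preservation without recurrence.** This system preserves volume and generically has a strictly increasing function. Almost every orbit is therefore unbounded.

## 2 Preliminaries

We let $m\to\infty$ with $\mu=\mu_m\to0$ and $0<\eta=\eta_m\le\mu^{3/4}$. The dimensions, the data, $A,u^*,v^*$ and the activation $\psi$ are fixed. The notation $\tilde O$ hides powers of $\log m$. We assume that $\psi''$ is a Schwartz function.

**Network models.** We describe $F$. The network $G$ has the same form and is initialized independently.

*Model I (inputs).* Here $F(\theta)=W_2\psi(W_1\theta)$, with $\theta\in\mathbb R^d$ and $d\ge n$. The fixed matrices $W_1\in\mathbb R^{m\times d}$ and $W_2\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/m)$ and $\mathcal N(0,1)$ entries. The start is $\theta_0\sim\mathcal N(0,I_d)$, so initial outputs have order one. We assume $\psi(0)=0$ and $\psi'(0)\psi''(0)\ne0$, as holds for GeLU. Set $\varsigma=1$ and $h=m^{-1/2}$.

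*Model N (neural parameters).* Given inputs $\xi_1,\dots,\xi_n\in\mathbb R^d$, let
$$F_k(\theta)=\sum_{j=1}^m a_j\psi(w_j\cdot\xi_k).$$
Both layers are trained from the LeCun initialization $w_j\sim\mathcal N(0,I_d/d)$, $a_j\sim\mathcal N(0,1/m)$. The two players may have different inputs. Set $\varsigma=1/m$ and $h=m^{-2}$.

**Kernels and normal modes.** Write $z=(x,y)$, $K=\varsigma\nabla F\nabla F^\top$ and $H=\varsigma\nabla G\nabla G^\top$. For positive definite $K,H$, take a singular value decomposition $K^{1/2}AH^{1/2}=O_1\operatorname{diag}(\omega)O_2^\top$, and set
$$
\tilde x=O_1^\top K^{-1/2}x,\qquad \tilde y=O_2^\top H^{-1/2}y,\qquad I_i=\tfrac12(\tilde x_i^2+\tilde y_i^2).
$$
The *actions* $I_i$ satisfy
$$\textstyle\sum_iI_i=\tfrac12(x^\top K^{-1}x+y^\top H^{-1}y).\tag{1}$$
We call $(K,H)$ *nonresonant* if $\omega_1,\dots,\omega_n$ are linearly independent over $\mathbb Q$.

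**Assumption 2.1** (Model N only).

1. The functions $\psi,\psi',\psi\psi',\psi'^2,\psi\psi'^2$ are linearly independent modulo affine functions.
2. In each dataset, any $\min(n,4)$ inputs are linearly independent, and no two are orthogonal.
3. The pair formed by $K_\infty=(\mathbb E\,\psi(w\cdot\xi_k)\psi(w\cdot\xi_l))_{kl}$ and its analogue $H_\infty$ is nonresonant.

Item 1 holds for GeLU, because the five functions tend to zero at distinct rates at $-\infty$. It holds for $\tanh$, because they are polynomials in $\tanh$ of degrees $1,\dots,5$. Items 1 and 2 make $K_\infty,H_\infty$ positive definite (Lemma D.1). Item 3 then holds for Lebesgue-almost every $A$.

**Solution concept.** The latent Nash gap is $\frac\mu2|z|^2+\frac1{2\mu}(|A^\top x|^2+|Ay|^2)$. It is comparable to $|z|^2/\mu$ and bounds the Nash gap in parameter space from above. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $\operatorname{diag}(K_0,H_0)$.

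**Definition 2.2.** A run is *stable* if
$$|z_t|^2\le 2\frac{\lambda_+}{\lambda_-}\,e^{-\lambda_-\eta\mu t}|z_0|^2\qquad\text{for all }t\ge0.\tag{2}$$
It *overshoots by $M$* if, for some $T$,
$$|z_T|^2\ge M|z_0|^2\quad\text{and}\quad\max_{t\le T}\big(\|K_t-K_0\|+\|H_t-H_0\|\big)\le m^{-1/10}.$$

**Slow variables.** In Model I, put $\vartheta=h\theta$ and $f(\vartheta)=hF(\vartheta/h)$. In Model N, put $f_k(a,w)=a\psi(w\cdot\xi_k)$. Let $V_k=\nabla f_k\cdot\nabla$. A *test function* is obtained by applying zero or more of the operators $V_r$ to a coordinate function or to some $V_lf_k$. Repeated indices $k,l,r$ are summed, and $Y=K^{-1}x$.

In Model I, the slow variables are $[\chi]=\chi(\vartheta)$ for test functions $\chi$. We call all of them *light*.

In Model N, each test function is even or odd in $a$, and $V_k$ switches this parity. The slow variables are
$$
[\chi]_j=\begin{cases}\chi(a_j,w_j),&\chi\text{ even (light)},\\ m\chi(a_j,w_j)-[V_k\chi]_jY_k,&\chi\text{ odd (heavy)},\end{cases}
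$$
together with their averages $[\chi]=\frac1m\sum_j[\chi]_j$.

In both models $K_{kl}=[V_lf_k]$. The *curvature tensor* of $F$ is $\alpha_{klr}=[V_rV_lf_k]$. It lies in the space $\mathcal T$ of 3-tensors symmetric in their first two indices. The slow variables of $G$ are defined in the same way, and its curvature tensor is $\beta$. Each proof uses only finitely many test functions.

**Definition 2.3.** A sequence of initializations, indexed by $m$, is *regular* if $(z_0,K_0,H_0,\alpha_0,\beta_0)$ converges, the limiting kernels are positive definite and nonresonant, and both players satisfy the following for large $m$.

- In Model I, $\vartheta_0\to0$, and $f$ and its derivatives up to a sufficiently large fixed order are bounded by $\log m$ on $\{|\vartheta|\le2\}$.
- In Model N, $|w_j|\le\log m$ and $|a_j|\le m^{-1/2}\log m$ for all $j$, and $[\chi]\to\mathbb E\chi(0,w)$ for the even test functions used.

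## 3 Our Results

We run AltGDA with the same step for both players:
$$
\theta_{t+1}=\theta_t-\eta\varsigma\nabla_\theta\mathcal L(\theta_t,\phi_t),\qquad
\phi_{t+1}=\phi_t+\eta\varsigma\nabla_\phi\mathcal L(\theta_{t+1},\phi_t).
$$
Both thresholds follow from one deterministic theorem.

**Theorem 3.1** (Averaged dynamics). *Take a regular sequence in either model.*

(a) *If $\mu/h^2\to\infty$, the run is stable for all large $m$.*

(b) *Suppose $\mu/h^2\to\bar\mu<\infty$. In the slow time $\tau=\eta h^2t$, the variables $(I,\alpha,\beta)$ converge to the solution, from the limiting initial data, of a system*
$$
I_i'=I_i\Big(\sum_jc_{ij}(\alpha,\beta)I_j-\bar\mu\gamma_i\Big),\qquad
\alpha'=\Theta_F(I)\beta,\qquad\beta'=\Theta_G(I)\alpha.\tag{3}
$$
*The convergence is uniform on each compact interval on which this solution exists, and the kernels move by $\tilde O(h^{1/4})$ there.*

*Here $c$ is bilinear and $\gamma_i>0$, and both are determined by $A$ and the limiting kernels. In Model I, $\Theta_F=\Theta_G=0$. In Model N, they are fixed matrix-valued quadratic forms.*

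**Lemma 3.2** (The interaction is generically explosive). *Fix nonresonant kernels.*

(a) *For all $\alpha,\beta$, the vector field $I_i'=I_i(cI)_i$ is divergence-free.*

(b) *The polynomial $\det c(\alpha,\beta)$ is not identically zero on $\mathcal T^2$.*

(c) *If $\det c\ne0$, the forward orbit of almost every point of $(0,\infty)^n$ under this vector field is unbounded.*

### 3.1 Input-Optimization Games

**Theorem 3.3** (Zero–one law at $m\asymp\mu^{-1}$). *Consider Model I with any invertible $A$.*

(a) *If $\mu m\to\infty$, the run is stable with probability tending to one.*

(b) *If $\mu m\to0$, then for every $M$ the run overshoots by $M$ with probability tending to one.*

### 3.2 Neural-Parameter Games

**Theorem 3.4** (Threshold at $m\asymp\mu^{-1/4}$). *Consider Model N under Assumption 2.1. The probability that the run is stable tends to one if and only if $\mu m^4\to\infty$. If $\mu m^4$ is bounded, then for every $M$,*
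$$\liminf_{m\to\infty}\mathbb P(\text{the run overshoots by }M)>0.$$

With $\eta=\mu^{3/4}$, a stable run reaches Nash gap $\epsilon$ in $O(\mu^{-7/4}\log\frac1{\mu\epsilon})$ iterations.

The threshold exists only because both players are nonlinear.

**Theorem 3.5** (One linear player). *Consider Model N under Assumption 2.1, with the hidden layer of $G$ frozen. If $\eta\le\mu$ and $\mu\ge m^{-C}$ for any fixed $C$, the run is stable with probability tending to one.*

## 4 Conclusion & Future Directions

For weakly regularized games, the required width is set by a competition between the damping $\mu$ and the product of the players' curvatures. Well-conditioned Jacobians do not prevent play from spiraling outward. Even so, far less width is needed than path length suggests.

Three limitations remain.

- **Behavior after the overshoot.** We do not prove non-convergence for all time. In Model N with $u^*=v^*=0$, the continuous-time dynamics satisfy $\frac d{dt}\frac m2(\|a^F\|^2+\|a^G\|^2)=-\mu|z|^2$, where $a^F,a^G$ are the output layers. In that case $\int|z|^2dt$ is finite at every width.
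- **Dimension.** We do not track the dependence on $n$ and $d$.
- **Resonant games.** In Model N, a skew-symmetric $A$ with identical datasets has repeated frequencies and is not covered.

## References

[1] L. Flokas, E.-V. Vlatakis-Gkaragkounis, G. Piliouras. Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. arXiv:1910.13010.

[2] L. Flokas, E.-V. Vlatakis-Gkaragkounis, G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. arXiv:2101.05248.

[3] D. Patel, E.-V. Vlatakis-Gkaragkounis. Solving neural min-max games: the role of architecture, initialization & dynamics. NeurIPS 2025, arXiv:2512.00389.

[4] J. Yang, N. Kiyavash, N. He. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621.

[5] J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.

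[6] B. Grimmer, H. Lu, P. Worah, V. Mirrokni. Limiting behaviors of nonconvex-nonconcave minimax optimization via continuous-time systems. arXiv:2010.10628.

[7] I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. arXiv:2312.16609.

[8] R. D'Orazio et al. Solving hidden monotone variational inequalities with surrogate losses. arXiv:2411.05228.

[9] Y. Balaji et al. Understanding overparameterization in generative adversarial networks. arXiv:2104.05605.

[10] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[11] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML 2020.

[12] J. Bailey, G. Gidel, G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. COLT 2020.

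[13] J. Sanders, F. Verhulst, J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems.* Springer, 2007.

[14] J. Lamb, J. Roberts. Time-reversal symmetry in dynamical systems: a survey. *Physica D* 112, 1998.

[15] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics.* Cambridge University Press, 1998.

[16] P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. arXiv:1709.02738.

## A Further Discussion of Prior Work

**Hidden games.** The objective and both optimization settings come from [3]. Its theorems use widely separated step sizes and, for input games, a smaller initial scale. They neither imply nor contradict ours.

The width in [3] for neural-parameter games is stated without a negative power of $\mu$. As we read the proof, this comes from shrinking one step size while keeping the contraction factor of the unshrunk step. The contraction rate is proportional to that step, so we compare with the path-length method itself. We use no estimates from [3].

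When each output coordinate has its own parameters, [2] gives a Lyapunov function, and any positive regularization yields convergence from safe initializations. Theorem 3.3 shows that this stability is typically lost when outputs share parameters. Other work changes the algorithm [7, 8]. Overparameterized generators facing a linear discriminator are analyzed in [9].

**Failure of single-timescale dynamics.** Mourrat [5] constructs a two-sided PŁ function on which the descent–ascent flow cycles. Grimmer et al. [6] describe regularization-induced transitions as Hopf bifurcations, and the scaling $\mu\asymp h^2$ in Model I is the usual Hopf scaling. Our instability occurs in random networks with probability tending to one, and it requires at least two modes.

**Borrowed tools.** Averaging and reversibility are classical [13, 14]. The scaling viewpoint comes from [10], and our slow variables are a centered form of the neural tangent hierarchy [11]. The quadratic invariant of alternating play is from [12]. The logarithmic function in Lemma 3.2(c) is standard for Lotka–Volterra systems [15]. Volume preservation is used in [1, 16] to prove recurrence, whereas we use it to prove escape.

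## B Proofs about the Averaged AltGDA Dynamics

Fix a regular sequence, a radius $R$, and a small compact neighborhood $\mathcal U$ of the limiting kernels. Constants may depend on these, but not on $m$, $t$, or the neuron index. Write $\Delta$ for the change in one AltGDA step. Put
$$\nu=\mu+h^2,\qquad\delta=h^{3/4}(\eta+\mu).$$
Since $\eta,\mu\le\nu^{3/4}$ and $h^{1/2}\le\nu^{1/4}$, we have $\delta\le2h^{1/4}\nu$.

A state is *admissible* if $|z|\le R$, $(K,H)\in\mathcal U$, and both players satisfy:

- in Model I, $|\vartheta|\le1$;
- in Model N, $|w_j|\le2\log m$ and $|a_j|\le2m^{-1/2}\log m$ for all $j$.

At an admissible state, and one step after it, light variables are $\tilde O(1)$. Heavy variables are $\tilde O(\sqrt m)=\tilde O(h^{-1/4})$, because odd test functions are divisible by $a$.

### B.1 Fast and slow motion

Let $p=-Ay$ and $q=A^\top x$. The undamped linearized motion is generated by
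$$L=Kp\cdot\partial_x+Hq\cdot\partial_y,\qquad L\tilde x_i=-\omega_i\tilde y_i,\quad L\tilde y_i=\omega_i\tilde x_i.$$

Treat the slow variables as formal symbols. Let $\mathcal A$ be the algebra of polynomials in $z$ and these symbols, with coefficients smooth in $(K,H)$ near $\mathcal U$. The *weight* of an element is its degree in the heavy variables. "Bilinear" will mean linear in $x$ and linear in $y$.

Define a derivation $B_F$ of $\mathcal A$ that kills $z$ and the slow variables of $G$, by
$$
\begin{aligned}
B_F[\chi]&=[V_k\chi]p_k&&\text{(Model I)},\\
B_F[\chi]_j&=\big([V_k\chi]_j+[V_lV_k\chi]_jY_l\big)p_k&&\text{(Model N, $\chi$ even)},\\
B_F[\chi]_j&=-B_F\big([V_k\chi]_jY_k\big)&&\text{(Model N, $\chi$ odd)}.
\end{aligned}
$$
The same formulas apply to averages over $j$. Define $B_G$ symmetrically, using $q$ and $H^{-1}y$, and let $B=B_F+B_G$. The formulas give three facts.

- **(F1)** $B$ raises weight by at most one, and $Bs$ has weight at most one for each slow variable $s$. Moreover, $B_F$ reverses parity in $y$, and $B_G$ reverses parity in $x$.
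- **(F2)** If $s$ is a light variable of $F$, then $Bs=L(\ell\cdot x)+P_2$. Here $\ell$ depends only on slow variables of $F$, and $P_2$ is bilinear. This uses $p=K^{-1}Lx$.
- **(F3)** If $s$ is a heavy variable of $F$, then $Bs=P_2+P_3$. Here $P_2$ is bilinear, and $P_3$ is cubic in $z$ with coefficients depending only on light variables of $F$.

**Lemma B.1** (One step). *From an admissible state, for every slow variable $s$,*
$$
\begin{aligned}
\Delta x&=-\eta K(\mu x+Ay)+\tilde O(\eta^2h^{3/4}|z|^2),\\
\Delta y&=\eta H\big(A^\top(x+\Delta x)-\mu y\big)+\tilde O(\eta^2h^{3/4}|z|^2),\\
\Delta s&=\eta hBs+\tilde O(\eta\delta|z|).
\end{aligned}
$$

*Proof.* Let $\hat p=p-\mu x$. In Model I, $\Delta\vartheta=\eta h\hat p_k\nabla f_k$ and $x=f/h-u^*$. Taylor's formula gives the claims for $F$.

In Model N, each neuron moves by $\frac\eta m\hat p_k\nabla f_k$. For even $\chi$,
$$\Delta\chi=\eta h\,(mV_k\chi)\hat p_k+\tilde O(\eta^2h|z|^2).$$
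Here $mV_k\chi=[V_k\chi]_j+[V_lV_k\chi]_jY_l=\tilde O(h^{-1/4})$. Replacing $\hat p$ by $p$ proves the claim for light variables.

For odd $\chi$, the second-order Taylor coefficient $\nabla^2\chi[\nabla f_k,\nabla f_l]$ is odd in $a$, so it is $\tilde O(m^{-1/2})$. Expanding to third order gives
$$\Delta(m\chi)=\eta[V_k\chi]_j\hat p_k+\tilde O(\eta^2h^{3/4}|z|^2).$$
Taking $\chi=f_l$ and averaging over $j$ gives the formula for $\Delta x$.

A heavy variable has the form $m\chi-\ell\cdot x$, with $\ell=K^{-1}([V_k\chi]_j)_k$. Its increment is
$$\big(\Delta(m\chi)-\ell\cdot\Delta x\big)-\Delta\ell\cdot(x+\Delta x).$$
The leading terms in the first bracket cancel. The result for light variables gives $\Delta\ell=\eta hB\ell+\tilde O(\eta\delta|z|)=\tilde O(\eta h^{3/4}|z|)$. This proves the claim for heavy variables.

For $G$, argue in the same way with $\hat q=A^\top(x+\Delta x)-\mu y=q+O((\eta+\mu)|z|)$. ∎

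### B.2 Averaging

Let $\Pi$ average over independent rotations of the $n$ planes $(\tilde x_i,\tilde y_i)$. Its range consists of polynomials in the actions, and $\Pi L=0$. It kills terms of odd degree in $z$.

Monomials in $\tilde x_i\pm\mathrm i\tilde y_i$ are eigenfunctions of $L$. Their eigenvalues are $\mathrm i$ times integer combinations of the $\omega_i$, and $\Pi$ keeps exactly those for which the combination is trivial. Only bounded degrees occur below. By nonresonance, we may therefore shrink $\mathcal U$ so that each $P\in\mathcal A$ we use has a unique $L^{-1}P\in\mathcal A$ with
$$L(L^{-1}P)=P-\Pi P,\qquad\Pi L^{-1}P=0.$$
This operation preserves homogeneity in $z$ and does not increase weight.

The reflection $y\mapsto-y$ sends $L$ to $-L$, commutes with $\Pi$, and fixes the actions. The same holds for $x\mapsto-x$. Hence we have the time-reversal rule:

- **(R)** If $P$ is odd in $y$, then $\Pi P=0$ and $L^{-1}P$ is even in $y$. The same is true with $x$ in place of $y$.

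Set $\mathcal R=-BL^{-1}$. The next lemma replaces an oscillating increment by its average, up to a telescoping term.

**Lemma B.2.** *Let $P\in\mathcal A$ have weight at most one and vanish to order at least $e\ge1$ at $z=0$. Fix $\kappa\ge1$ and put $U=\sum_{i=0}^{\kappa-1}h^{i+1}L^{-1}\mathcal R^iP$. At admissible states, $U=\tilde O(h^{3/4}|z|^e)$ and*
$$\eta hP-\Delta U=\eta\sum_{i=0}^{\kappa-1}h^{i+1}\Pi\mathcal R^iP+\tilde O\big(\eta(\delta+h^{3(\kappa+1)/4})|z|^e\big).$$

*Proof.* Both $\mathcal R^iP$ and $W_i=L^{-1}\mathcal R^iP$ have weight at most $i+1$ and vanish to order at least $e$. They are thus $\tilde O(h^{-(i+1)/4}|z|^e)$.

By Lemma B.1, $\Delta z-\eta Lz$ and $\Delta s-\eta hBs$ are $\tilde O(\eta(\eta+\mu)|z|)$, and all increments are $\tilde O(\eta|z|)$. Taylor's formula gives
$$h^{i+1}\Delta W_i=\eta h^{i+1}(L+hB)W_i+\tilde O(\eta\delta|z|^e).$$
Now $(L+hB)W_i=\mathcal R^iP-\Pi\mathcal R^iP-h\mathcal R^{i+1}P$. Sum over $i$ and bound the last term $h^{\kappa+1}\mathcal R^\kappa P$. ∎

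Let $s$ be a slow variable or an action. Then $B_Fs$ is odd in $y$ and $B_Gs$ is odd in $x$. By (R) and (F1), the averages of $Bs$, $B_FL^{-1}B_Fs$ and $B_GL^{-1}B_Gs$ all vanish. The leading drift is therefore
$$\mathcal Ds:=\Pi\mathcal RBs=-\Pi\big(B_GL^{-1}B_Fs+B_FL^{-1}B_Gs\big).\tag{4}$$

### B.3 The second-order drift

**Lemma B.3.** *If $s$ is light, then $\mathcal Ds=0$. If $s$ is a heavy variable of $F$, then $\mathcal Ds$ is quadratic in $I$ and linear in $\beta$, with coefficients depending only on light variables. These light variables are averages when $s$ is an average. The symmetric statement holds for $G$.*

*Proof.* Let $s$ belong to $F$, so that $B_Gs=0$. A bilinear term $P_2$ is odd in $x$. Hence $B_GL^{-1}P_2$ is odd in $x$ and has zero average. Also $B_G(\ell\cdot x)=0$. With (F2), this proves the first claim.

By (F3), only $-\Pi B_GL^{-1}P_3$ remains for heavy $s$. The cubic $L^{-1}P_3$ has weight zero and depends on the slow variables of $G$ only through $H$. Moreover, $B_GH_{kl}$ is $\beta_{klr}q_r$ plus a bilinear term. The bilinear term contributes in degree five and averages to zero. The other contribution is quartic in $z$ and linear in $\beta$. ∎

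In Model N, the identities $\mathcal D\alpha=\Theta_F(I)\beta$ and $\mathcal D\beta=\Theta_G(I)\alpha$, evaluated at the limiting light variables, define $\Theta_F$ and $\Theta_G$.

The drift of the actions is governed by the quadratic vector field $N=N_F+N_G$, where
$$N_F=\alpha_{klr}\,p_l\,(K^{-1}x)_r\,\partial_{x_k},\qquad N_G=\beta_{klr}\,q_l\,(H^{-1}y)_r\,\partial_{y_k}.$$

**Lemma B.4.** *We have*
$$\mathcal DI_i=-\Pi\big(N_GL^{-1}N_F+N_FL^{-1}N_G\big)I_i=-\Pi NL^{-1}NI_i.\tag{5}$$
*Moreover, $\mathcal DI_i=I_i\sum_jc_{ij}I_j$, where $c$ is bilinear in $(\alpha,\beta)$ and*
$$2c_{jj}+\sum_{i\ne j}c_{ij}=0\qquad\text{for every }j.\tag{6}$$

*Proof.* Write $I=I_i$, which is even in $x$ and in $y$. In (4), $B_F$ acts only through $K$, and $B_G$ only through $H$.

The bilinear part of $B_FK$ contributes to $B_FI$ a term odd in $x$. This term drops out of (4), as in Lemma B.3. If the bilinear part is used only in the outer derivation, the result has degree five and also drops out. The same holds for $G$. We may therefore hold $\alpha,\beta$ fixed and take
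$$B_F=p_r\partial^F_r,\qquad B_G=q_r\partial_r^G,$$
where $\partial_r^F$ differentiates in $K$ along $\alpha_{\cdot\cdot r}$, and $\partial_r^G$ differentiates in $H$ along $\beta_{\cdot\cdot r}$.

Let $S_F=(K^{-1}x)_r\partial_r^F$ and $S_G=(H^{-1}y)_r\partial_r^G$. Direct differentiation gives
$$B_F=N_F+[L,S_F],\qquad B_G=N_G+[L,S_G].$$
Since $LI=0$, we get $L^{-1}B_FI=L^{-1}N_FI+S_FI$. Since $\Pi L=0$, it follows that
$$\Pi B_GL^{-1}B_FI=\Pi N_GL^{-1}N_FI+\Pi N_GS_FI-\Pi S_GB_FI.$$
Add the identity with the players exchanged. The extra terms are
$$\Pi(N_GS_F-S_FB_G)I+\Pi(N_FS_G-S_GB_F)I.$$
Because $S_F$ commutes with $B_G$, the first is $-\Pi[L,S_G]S_FI=\Pi S_GLS_FI$. Because $S_G$ commutes with $N_F$, the second is $-\Pi S_G[L,S_F]I=-\Pi S_GLS_FI$. They cancel, which proves the first equality in (5). The second follows from (R), since $N_F$ reverses parity in $y$ and $N_G$ reverses parity in $x$.

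By nonresonance, there is a quadratic vector field $Z$ with $[L,Z]=N$. For every polynomial $P$,
$$\Pi ZLP=-\Pi NP.\tag{7}$$
We have $L^{-1}NI=ZI$, so (7) with $P=ZI$ gives $\Pi ZNI=-\Pi NZI$. Thus $\mathcal DI=\bar NI$, where $\bar N$ is the average of $\frac12[Z,N]$ over the rotations.

A cubic field that commutes with these rotations multiplies each $\tilde x_i+\mathrm i\tilde y_i$ by a complex linear form in the actions. This gives $\mathcal DI_i=I_i(cI)_i$. Bilinearity of $c$ follows from (5).

Finally, $\operatorname{div}N=L\operatorname{div}Z$. Using (7),
$$\operatorname{div}\bar N=\tfrac12\Pi(ZL\operatorname{div}Z-N\operatorname{div}Z)=-\Pi N\operatorname{div}Z.$$
This vanishes, because $\operatorname{div}Z$ is linear and $N$ maps linear functions to bilinear ones. In action–angle coordinates, $\operatorname{div}\bar N=\sum_i\partial_{I_i}\big(I_i(cI)_i\big)$. This proves (6). ∎

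**Proof of Lemma 3.2.** Part (a) is (6).

(b) Work in normal coordinates and drop the tildes. After invertible linear changes of $\alpha$ and $\beta$ within $\mathcal T$,
$$N=\alpha_{klr}(Lx_l)x_r\partial_{x_k}+\beta_{klr}(Ly_l)y_r\partial_{y_k}.$$
Let $i'=i+1$ modulo $n$. Let $N^{(i)}$ correspond to $\alpha_{iii'}=\beta_{ii'i}=\beta_{i'ii}=1$, with all other entries zero. For example,
$$N^{(1)}=-\omega_1y_1x_2\,\partial_{x_1}+\omega_2x_2y_1\,\partial_{y_1}+\omega_1x_1y_1\,\partial_{y_2}.$$
Rotating plane $i'$ by $\pi$ negates $N^{(i)}$ and fixes every other $N^{(j)}$. Cross terms in (5) therefore vanish, and the matrix $c$ of $\sum_iN^{(i)}$ is the sum of the individual matrices.

The matrix of $N^{(1)}$ is supported on indices $1,2$. The field vanishes where $I_1=0$, so $c_{22}=0$. By (6), $c_{12}=0$ and $c_{21}=-2c_{11}$.

Where $I_2=0$, the field reduces to $N_G=\omega_1x_1y_1\partial_{y_2}$. Also $N_FI_1=-\omega_1x_1y_1x_2$, and applying $L$ verifies that
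$$L^{-1}N_FI_1=\frac{\omega_1^2(x_1^2-y_1^2)x_2+\omega_1\omega_2x_1y_1y_2}{4\omega_1^2-\omega_2^2}.$$
Since $\Pi(x_1^2y_1^2)=I_1^2/2$, formula (5) gives
$$c_{11}=-\frac{\omega_1^2\omega_2}{2(4\omega_1^2-\omega_2^2)}\ne0.$$
The matrix of $\sum_iN^{(i)}$ is thus $(\mathrm{Id}-2\mathsf P)\operatorname{diag}(c_{ii})$, with $\mathsf P$ a cyclic permutation matrix. It is invertible.

(c) Choose $v$ with $c^\top v=\mathbf 1$. Along orbits in the open orthant,
$$\frac d{d\tau}\sum_iv_i\log I_i=\sum_iI_i>0,$$
so no point is recurrent. For each $b$, consider the points whose forward orbit stays in $\{\sum_iI_i\le b\}$. This set has finite measure. By (a), the time-one map sends it into itself injectively and preserves volume. Poincaré's recurrence theorem then makes almost all of its points recurrent, so the set is null. Take the union over integers $b$. ∎

### B.4 Proof of Theorem 3.1

**Increments.** Apply Lemma B.2 with $\kappa=2$ and $P=Bs$, noting that $\delta+h^{9/4}=O(h^{1/4}\nu)$. Each slow variable then has a modification $\hat s=s+\tilde O(h^{3/4})$ with
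$$\Delta\hat s=\eta h^2\mathcal Ds+\tilde O(\eta\nu h^{1/4}|z|).\tag{8}$$

For the actions, use $I_i^\eta=I_i-\frac\eta2\omega_i\tilde x_i\tilde y_i$. It is exactly preserved by the undamped linear step
$$\tilde x_i^+=\tilde x_i-\eta\omega_i\tilde y_i,\qquad\tilde y_i^+=\tilde y_i+\eta\omega_i\tilde x_i^+.$$
The damping acts through
$$E_i=(Kx\cdot\partial_x+Hy\cdot\partial_y)I_i=\tilde x_i(O_1^\top KO_1\tilde x)_i+\tilde y_i(O_2^\top HO_2\tilde y)_i.$$
We have $\sum_iE_i=|z|^2$ and $\Pi E_i=\gamma_iI_i$, where $\gamma_i=(O_1^\top KO_1+O_2^\top HO_2)_{ii}>0$.

Update first $z$ and then $(K,H)$. Lemma B.1 gives
$$\Delta I_i^\eta=\eta(hBI_i-\mu E_i)+\tilde O(\eta\delta|z|^2)+O(\eta^2\mu|z|^2).$$
The last error comes from the linear step alone and has no logarithmic factor. Lemma B.2 with $P=BI_i$ now gives $\hat I_i=I_i+o(1)|z|^2$ such that
$$\Delta\hat I_i=\eta\big(h^2I_i(cI)_i-\mu E_i\big)+o(1)\,\eta\nu|z|^2.\tag{9}$$
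Here and below, $o(1)$ is uniform over admissible states.

**Confinement.** Suppose the states before time $T$ are admissible and
$$\eta\nu\sum_{t<T}|z_t|\le\Lambda\tag{10}$$
for a fixed $\Lambda$. Summing (8) and using Lemma B.3 shows that every light variable moves by $\tilde O(h^{1/4})$ up to time $T$. This covers $K$, $H$, $\vartheta$ and each $w_j$. In Model I it also covers $\alpha$ and $\beta$.

In Model N, the averaged light variables stay bounded, so (8) gives
$$|\alpha_t|+|\beta_t|\le|\alpha_0|+|\beta_0|+o(1)+C\eta h^2\sum_{t'<t}|z_{t'}|^4\big(|\alpha_{t'}|+|\beta_{t'}|\big).$$
By (10) and Gronwall's inequality, $\alpha_t,\beta_t=O(1)$. Applying (8) to $[a]_j$ shows that it moves by $\tilde O(1)$. Hence $a_j$ moves by $\tilde O(1/m)$.

Consequently, for $m$ large independently of $T$, the state at time $T$ is admissible provided $|z_T|\le R$.

**Part (a).** Here $\nu\le2\mu$ for large $m$. Choose $R$ and $\Lambda$, depending only on the limiting data, so that (2) implies $|z_t|\le R$ and (10).

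Suppose inductively that (2) and admissibility hold before time $T$. Confinement bounds $c$, so $\hat{\mathcal E}=\sum_i\hat I_i$ satisfies $\Delta\hat{\mathcal E}=-(1+o(1))\eta\mu|z|^2$ by (9). By (1) and confinement, up to time $T$,
$$(1-o(1))\frac{|z|^2}{2\lambda_+}\le\hat{\mathcal E}\le(1+o(1))\frac{|z|^2}{2\lambda_-}.$$
Thus $\hat{\mathcal E}_T\le e^{-\lambda_-\eta\mu T}\hat{\mathcal E}_0$. This gives (2) at time $T$, and hence admissibility, closing the induction.

**Part (b).** Here $\nu=O(h^2)$. Apply Lemma B.2 with $\kappa=1$ and $P=E_i$, and multiply by $\mu/h=O(h)$. After an $o(1)$ change of $\hat I_i$, this replaces $E_i$ by $\gamma_iI_i$ in (9).

Let the solution of (3) exist on $[0,\tau_1]$. Choose $R$ so that $R^2>1+2\lambda_+\max_\tau\sum_iI_i(\tau)$ for large $m$. Run until slow time $\tau_1$, or until $|z|$ first exceeds $R$. On this interval (10) holds, so confinement applies inductively.

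Summing (8) and (9), the bounded sequence $X_t=(I,\alpha,\beta)_t$ satisfies
$$X_t=X_0+\eta h^2\sum_{t'<t}\Phi(X_{t'})+o(1),$$
where $\Phi$ is the polynomial right side of (3). Gronwall's inequality gives uniform convergence to the solution. By (1) and the choice of $R$, the run is not stopped early. ∎

## C Proofs for Input-Optimization Games

It remains to show that random networks supply generic initial data for (3).

**Lemma C.1.** *In Model I, $(z_0,K_0,H_0,\alpha_0,\beta_0)$ converges in law to an absolutely continuous limit whose kernels are almost surely positive definite and nonresonant. The remaining conditions of Definition 2.3 hold in probability.*

*Proof.* We can write $f(\vartheta)=m^{-1/2}\sum_jb_j\psi(g_j\cdot\vartheta)$, with independent standard Gaussian vectors $b_j,g_j$. The summands are independent and centered. Each squared Sobolev norm of $f$ on a fixed ball therefore has expectation bounded in $m$. Sobolev embedding and Markov's inequality give the derivative bounds. Clearly $\vartheta_0=h\theta_0\to0$ in probability.

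By the central limit theorem, $(\nabla f(0),\nabla^2f(0))$ converges to a Gaussian pair $(J,Q)$. This pair is nondegenerate, because $\psi'(0)\psi''(0)\ne0$ and the monomials of degrees one and two in $g$ are linearly independent. Writing $J_k$ for the rows of $J$, the limiting data are
$$x=J\theta_0-u^*,\qquad K=JJ^\top,\qquad\alpha_{klr}=Q_k(J_l,J_r)+Q_l(J_k,J_r).$$
The Wishart matrix $K$ is positive definite and has a density.

Given $J$, the map $Q\mapsto\alpha$ is onto $\mathcal T$. Indeed, one can prescribe
$$Q_k(J_l,J_r)=\tfrac12(\alpha_{klr}+\alpha_{krl}-\alpha_{lrk}).$$
So $(x,\alpha)$ has a density given $J$. The two players are independent, which proves absolute continuity.

Finally, the $\omega_i^2$ are the eigenvalues of $K^{1/2}AHA^\top K^{1/2}$. This matrix has a density given $K$, so nonresonance holds almost surely. ∎

**Proof of Theorem 3.3.** By Lemma C.1 and Skorokhod's representation theorem, we can couple the initializations for different $m$ so that the sequence is almost surely regular. Since $h^2=1/m$, part (a) follows from Theorem 3.1(a).

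In part (b), $\bar\mu=0$ and (3) reduces to $I_i'=I_i(cI)_i$ with constant $c$. By Lemma 3.2(b), $c$ is almost surely invertible. Given the other data, $z$ has a density, and hence so does $I$. By Lemma 3.2(c), the solution is almost surely unbounded.

At some finite time, therefore, $\sum_iI_i$ has grown by a factor exceeding the limit of $M\lambda_+/\lambda_-$. Theorem 3.1(b) and (1) show that the run overshoots by $M$ for all large $m$. The kernel drift is $\tilde O(m^{-1/8})$, as required. ∎

## D Proofs for Neural-Parameter Games

Here the kernels have deterministic limits, but the curvature tensors remain random.

**Lemma D.1.** *Under items 1 and 2 of Assumption 2.1, $K_\infty$ and $H_\infty$ are positive definite. The vector $(z_0,\alpha_0,\beta_0)$ converges in law to a nondegenerate Gaussian on $\mathbb R^{2n}\times\mathcal T^2$. The Model N conditions of Definition 2.3 hold in probability.*

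*Proof.* Gaussian tail bounds and the law of large numbers give the last claim. They also give $K_0\to K_\infty$ and $H_0\to H_\infty$.

For odd $\chi$, let $g_\chi(w)=\partial_a\chi(0,w)$. With probability tending to one,
$$\sum_j\chi(a_j,w_j)=\sum_ja_jg_\chi(w_j)+\tilde O(m^{-1/2}).$$
These sums converge jointly to a Gaussian whose covariance is the Gram matrix of the functions $g_\chi$.

Write $\psi_k=\psi(w\cdot\xi_k)$, define $\psi_k'$ likewise, and put $\Xi_{klr}=(\xi_k\cdot\xi_l)\psi_k'\psi_l'\psi_r$, without summation. For $\chi=f_k$ we get $g_\chi=\psi_k$. For $\chi=V_rV_lf_k$ we get
$$g_\chi=2\Xi_{klr}+\Xi_{krl}+\Xi_{lrk}=\big((\mathrm{Id}+3\,\mathrm{Sym})\Xi\big)_{klr}.$$
The map $\mathrm{Id}+3\,\mathrm{Sym}$ is invertible on $\mathcal T$, and no $\xi_k\cdot\xi_l$ vanishes. The centering in the definition of $\alpha$ tends to a deterministic shear. It therefore suffices to prove that the functions $\psi_k$ and $\psi_k'\psi_l'\psi_r$, with $k\le l$, are linearly independent. This also gives $K_\infty\succ0$.

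Suppose a nontrivial combination vanishes. Group its terms as $\sum_\Sigma g_\Sigma$ by their index sets $\Sigma$, which have size at most three. Choose an inclusion-maximal $\Sigma$ with a nonzero coefficient.

For each other set $\Sigma'$ that occurs, item 2 gives a direction orthogonal to all inputs in $\Sigma'$ but not to all inputs in $\Sigma$. Differentiating in all these directions kills every group except $g_\Sigma$. Thus $g_\Sigma$, as a function of the independent variables $t_k=w\cdot\xi_k$ for $k\in\Sigma$, is annihilated by a nonzero constant-coefficient differential operator.

The same operator annihilates $\big(\prod_{k\in\Sigma}\partial_{t_k}^2\big)g_\Sigma$. This function is Schwartz, so the Fourier transform shows that it vanishes. But it is a nontrivial combination of distinct tensor products of the second derivatives of $\psi,\psi',\psi\psi',\psi'^2,\psi\psi'^2$. Those derivatives are linearly independent by item 1, a contradiction. ∎

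**Proof of Theorem 3.4.** As before, couple the initializations so that they are almost surely regular. Since $h^2=m^{-4}$, sufficiency follows from Theorem 3.1(a).

Suppose $\mu m^4$ is bounded. Pass to a subsequence that attains the lower limit in the statement and has $\mu m^4\to\bar\mu$. Let $M'$ exceed the deterministic limit of $M\lambda_+/\lambda_-$.

By Lemma 3.2, there are $\hat\alpha,\hat\beta$ and $I^0$ for which the solution of $I_i'=I_i(c(\hat\alpha,\hat\beta)I)_i$ multiplies $\sum_iI_i$ by more than $M'$ in finite time. Start (3) at $(I^0,\rho\hat\alpha,\rho\hat\beta)$. In the variables $(I,\alpha/\rho,\beta/\rho)$ and the time $\rho^2\tau$, the interaction term is unchanged. The damping term and the last two equations of (3) acquire a factor $\rho^{-2}$. By continuous dependence, growth by more than $M'$ persists for some large fixed $\rho$.

The set of $(z,\alpha,\beta)$ with such growth under (3) is therefore nonempty, and it is open. By Lemma D.1 it has positive probability. Theorem 3.1(b), equation (1) and Fatou's lemma give the overshoot claim.

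If $\mu m^4\not\to\infty$, apply this claim along a bounded subsequence, with $M$ larger than the limit of $2\lambda_+/\lambda_-$. Such an overshoot violates (2), which proves necessity. ∎

**Proof of Theorem 3.5.** Now $G$ is linear in its trained parameters. Its kernel $H$ is constant in time and converges to $H_\infty$, and the formula for $\Delta y$ in Lemma B.1 is exact. We may discard the other slow variables of $G$ and take $B=B_F$.

By (R) and (F1), $\mathcal R$ preserves oddness in $y$. Hence $\Pi\mathcal R^iBs=0$ for every $i$, whenever $s$ is a slow variable or an action.

Since $\mu\ge m^{-C}$, there is a fixed $\kappa$ with $h^{3(\kappa+1)/4}\le h^{1/4}\mu$. Choose $\mathcal U$ for the degrees that occur up to this order. Since $\eta\le\mu$, we also have $\delta\le2h^{1/4}\mu$. Lemma B.2 then gives (8) and (9) with $\nu$ replaced by $\mu$ and with the $h^2$ terms absent. The confinement argument and the proof of Theorem 3.1(a) apply with these replacements. Lemma D.1 and the same coupling complete the proof. ∎
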